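# The Optimal A Priori Generalization Bound for the Linear Frequency Principle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear Frequency Principle (LFP) model describes a wide two-layer network as the interpolant of least FP-norm. Zhang, Xu, Luo and Ma bounded its generalization error by $O(M^{-1/2})$ for $M$ samples from an arbitrary distribution. General tools give $O(\log M/M)$. We determine the best possible bound under the same hypotheses, including its leading constant. Let $Q$ be the FP-norm of the target times the $\ell^2$ norm of the frequency weight. The smallest error that can be guaranteed with confidence $1-\delta$ is asymptotic to
$$\frac{Q^2}{M}\max_{0\le\alpha\le1}\Big[\alpha(1-\alpha)\log M+\alpha^2\log\frac1\delta\Big].$$
For fixed $\delta$ this is asymptotic to $Q^2\log M/(4M)$, and the formula changes regime at $\delta=M^{-1/2}$. We also determine, for every individual weight and up to absolute constants, the best bound that holds simultaneously for all targets. It gives a necessary and sufficient condition for the logarithm to disappear, which the ReLU weight satisfies.

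## 1 Introduction

A heavily over-parameterized network can fit its training data in many ways, yet training usually selects a fit that predicts well. One proposed explanation is the Frequency Principle, according to which low frequencies are learned first (Xu et al., 2019; Rahaman et al., 2019). Zhang et al. (2019) made this quantitative through the LFP model. Its long-time solution $h_M$ is the interpolant closest to the initial function $h_{\rm ini}$ in a weighted Fourier norm $\|\cdot\|_\gamma$.

Their generalization result is an *a priori* estimate of the population risk $L$. Put
$$Q=\|f-h_{\rm ini}\|_\gamma\,\|\gamma\|_{\ell^2},$$
where $f$ is the target. Their Theorem 4(i) states that, with probability at least $1-\delta$,
$$L(h_M)\le Q\Big(\frac2{\sqrt M}+4\sqrt{\frac{2\log(4/\delta)}M}\Big).\tag{1}$$
The risk is quadratic in $f-h_{\rm ini}$, so we read (1) in the normalization $Q=1$. The estimate assumes nothing about the input distribution, which leads to the following question.

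> *What is the smallest error that can be guaranteed for the LFP solution when the input distribution is unknown?*

We answer it in two forms. First, we find the best bound that depends only on the quantities in (1), with its leading constant (Theorems 1 and 2). In particular, the worst expected risk is $(\frac14+o(1))Q^2\log M/M$.

Second, we let the bound depend on the whole weight $\gamma$. One explicit function of the tails of $\gamma^2$ then gives the worst-case error up to absolute constants, for every weight and sample size (Theorems 4 and 5).

## 2 Related works

Later work on the LFP model keeps the rate $M^{-1/2}$ (Luo et al., 2020). Faster distribution-free rates follow from general theory. Theorem 1 of Srebro et al. (2010) gives $O(Q^2(\log^3M+\log(1/\delta))/M)$. Concentration of sums of rank-one operators (Rudelson, 1999; Oliveira, 2010; Tropp, 2012), used as in Rudi et al. (2015) and Bach (2017), gives $O(Q^2\log(M/\delta)/M)$. This is the best earlier bound we know for arbitrary weights and distributions.

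Liang and Recht (2023) obtain a logarithm-free bound for minimum-norm interpolation after averaging over the sample size. We show that this bound fails for individual sample sizes, even with the target fixed in advance.

With assumptions on the input distribution, rates faster than $1/M$ are known (Li et al., 2023; Long et al., 2024; Sonnleitner and Ullrich, 2023). In that literature, coupon collecting is the standard source of logarithmic lower bounds, with the bad target chosen after the sample (Krieg and Ullrich, 2026). Our lower bounds build on this idea.

Several other ingredients have precedents. We use the ghost sample of Vapnik and Chervonenkis (1971). Ipsen and Wentworth (2014) study sampling bounds that involve individual leverage scores. The link between spectral tails and widths is due to Ismagilov (1968); Takhanov (2026) uses it for kernel learning under arbitrary distributions. A maximum of logarithmically weighted terms, like the one in Section 5, governs the norms of Gaussian matrices in Latała et al. (2018).

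## 3 Notation and setup

### 3.1 FP-norm and the LFP solution

All functions are real and defined on $\mathbb T^d$. A weight $\gamma$ is a positive square-summable function. It is defined on $\mathbb Z^d$ in **case (i)** and on $\mathbb Z^d\setminus\{0\}$ in **case (ii)**, where we set $\gamma(0)^{-1}=0$. Let
$$\|g\|_\gamma^2=\sum_k\gamma(k)^{-2}|\hat g(k)|^2,\qquad F_\gamma=\{g:\|g\|_\gamma<\infty\}.$$
We take $\gamma$ even. This loses nothing, because replacing $\gamma^{-2}$ by its even part preserves the norm of real functions and does not increase $\|\gamma\|_{\ell^2}$.

Assume $f-h_{\rm ini}\in F_\gamma$, and draw $x_1,\dots,x_M$ independently from any Borel probability measure $\rho$. The LFP solution $h_M$ minimizes $\|h-h_{\rm ini}\|_\gamma$ subject to $h(x_i)=f(x_i)$. Its risk is $L(h_M)=\int|h_M-f|^2\,d\rho$. By orthogonality, in both cases,
$$(f-h_M)(x_i)=0,\qquad\|f-h_M\|_\gamma\le\|f-h_{\rm ini}\|_\gamma.\tag{2}$$

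### 3.2 Features

List the values $\gamma(k)^2$, $k\ne0$, as $\lambda_1=\lambda_2\ge\lambda_3=\lambda_4\ge\cdots$, and set
$$T_n=\sum_{j\ge n}\lambda_j.$$
Let $\phi(x)\in\ell^2$ have the coordinates $\sqrt2\gamma(k)\cos(2\pi k\cdot x)$ and $\sqrt2\gamma(k)\sin(2\pi k\cdot x)$, one pair for each $\pm k\neq0$, in the same order. Then $\phi$ is continuous and $|\phi(x)|^2=T_1$. Every $g\in F_\gamma$ equals $\hat g(0)+\langle w,\phi\rangle$ with $|w|\le\|g\|_\gamma$, and equality holds when $\hat g(0)=0$.

In case (i), $\bar\phi=(\gamma(0),\phi)/\|\gamma\|_{\ell^2}$ has norm one, and $f-h_{\rm ini}=Q\langle v,\bar\phi\rangle$ for a unit vector $v$. The residual is $f-h_M=Q\langle u,\bar\phi\rangle$, where $u$ is the projection of $v$ onto the orthogonal complement of the sampled features. Hence
$$\langle u,\bar\phi(x_i)\rangle=0,\qquad\langle u,v\rangle=|u|^2\le1.\tag{3}$$

## 4 The optimal *a priori* bound

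All proofs are in the Appendix. For $A\ge0$ and $B>0$, define
$$G(A,B)=\max_{0\le\alpha\le1}\big[\alpha(1-\alpha)A+\alpha^2B\big]=\begin{cases}\dfrac{A^2}{4(A-B)},&B\le A/2,\\[2mm] B,&B\ge A/2.\end{cases}$$
Note that $\max\{B,(A+B)/4\}\le G(A,B)\le A/4+B$.

### 4.1 Upper bound

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in case (i), for all $\gamma,\rho,f,M$ and $\delta\in(0,1)$. Put $W=\log(16M/\delta)$. With probability at least $1-\delta$,*
$$L(h_M)\le\frac{Q^2}M\min\Big\{\log\frac{M+1}\delta,\ \ G\Big(\log M,\log\frac1\delta\Big)+C\sqrt{W\log W}\Big\}.$$

By (3), we always have $L(h_M)\le Q^2$. Also,
$$\min\Big\{1,\frac1M\log\frac{M+1}\delta\Big\}\le\frac1{\sqrt M}+\sqrt{\frac{\log(1/\delta)}M}.$$
Thus the first entry of the minimum already improves (1) for every $M$ and $\delta$. That entry is a short consequence of known matrix inequalities. The second entry is the main result, and its proof uses the minimum-norm property through (3).

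### 4.2 Matching lower bound

**Theorem 2.** *Fix $d\ge1$. Let $M\to\infty$, with $\delta=\delta_M$ bounded away from $1$ and $\log(1/\delta)=o(M)$. For each large $M$ there are a weight in case (i), a distribution and a target with $Q=1$ such that, with probability greater than $\delta$,*
$$L(h_M)\ge\frac{1-o(1)}M\,G\Big(\log M,\log\frac1\delta\Big).$$

**Corollary 3.** *In case (i), taking the supremum over weights, distributions and targets with $Q=1$,*
$$\sup\ \mathbb E\,L(h_M)=\Big(\frac14+o(1)\Big)\frac{\log M}M.$$

The two terms of $G$ correspond to two ways of missing data. A particular point of mass about $\log(1/\delta)/M$ is missed with probability about $\delta$. Among many points of mass slightly below $\log M/M$, some are missed with high probability. In the extremal example, the squared residual is $\alpha^2$ at the first point and totals $\alpha(1-\alpha)$ at the others. Once $\delta\le M^{-1/2}$, the single point alone is the worst case.

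## 5 The optimal bound for a given weight

### 5.1 Two-sided estimate

The weights in Theorem 2 depend on $M$. For a given weight, the relevant quantity is
$$\Phi_\gamma(M,\delta)=\max_{n\ge1}\ T_n\min\Big\{\frac1n,\frac{\log(2n/\delta)}M\Big\}.$$
It never exceeds $\|\gamma\|_{\ell^2}^2\log(2M/\delta)/M$.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds in cases (i) and (ii), for all $\gamma,\rho,M$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all targets,*
$$L(h_M)\le C\,\|f-h_{\rm ini}\|_\gamma^2\,\Phi_\gamma(M,\delta).$$

In case (ii), this also removes the term $\|f-h_{\rm ini}\|_\infty$ from Theorem 4(ii) of Zhang et al. (2019).

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all $\gamma$, $M$ and $\delta\le1/8$.*

*(a) There is a distribution under which, with probability greater than $\delta$, some target with $\|f-h_{\rm ini}\|_\gamma=1$ has $L(h_M)\ge c\,\Phi_\gamma(M,\delta)$.*

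*(b) After permuting the weights of the nonzero frequencies and choosing $\gamma(0)$, the same holds for one target fixed before sampling.*

So Theorem 4 is optimal for each weight as a simultaneous bound. It is also optimal for a fixed target among bounds that depend on $\gamma$ only through $(\lambda_j)$.

### 5.2 Examples

As $M$ grows, $M\Phi_\gamma(M,\delta)$ increases to $\sup_nT_n\log(2n/\delta)$. This gives the following criterion.

**Corollary 6.** *Fix $\delta\le1/8$. A distribution-free bound $O(\|f-h_{\rm ini}\|_\gamma^2/M)$ holds simultaneously for all targets with probability at least $1-\delta$ if and only if $\sup_nT_n\log(2n)<\infty$.*

The ReLU weight of Zhang et al. (2019) is $\gamma(k)^2=a|k|^{-d-3}+b|k|^{-d-1}$, so $T_n=O(n^{-1/d})$. Therefore
$$L(h_M)\le C_\gamma\|f-h_{\rm ini}\|_\gamma^2\,\frac{\log(2/\delta)}M.$$

If instead $\gamma(k)^2\asymp|k|^{-d}\log^{-1-\beta}(1+|k|)$ with $0<\beta<1$, then $T_n\asymp\log^{-\beta}(2n)$. The optimal simultaneous rate at fixed confidence is then $(\log M)^{1-\beta}/M$, so every intermediate power of the logarithm occurs.

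## 6 Discussion

The proof of Theorem 1 uses only (3) and $|\bar\phi|\le1$. It therefore applies to minimum-norm interpolation with any bounded continuous kernel on a compact metric space, including neural tangent kernels of deeper networks.

Corollary 3 also shows that the implicit bias is not always the best use of the data. By (3), the squared error of $h_m$ at $x_{m+1}$ is at most $Q^2$ times the resulting decrease of $|u|^2$. The average of $h_{\rm ini},h_1,\dots,h_M$ therefore has expected risk at most $Q^2/(M+1)$, as in Liang and Recht (2023). In the worst case, the final interpolant exceeds this guarantee by a factor asymptotic to $\frac14\log M$. Corollary 6 shows that no unbounded loss occurs for the ReLU weight.

Our results concern the LFP model, and we do not study how well it approximates a finite network. In case (ii) we have determined the order of the optimal bound, but not its leading constant.

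# Appendix

## A Two sampling lemmas

We use the following consequence of Lieb's concavity theorem (Tropp, 2012, Corollary 3.3 applied repeatedly, with Lemma 5.8). If $Y_i$ are independent symmetric matrices with $0\preceq Y_i\preceq I$, $F$ is a fixed symmetric matrix and $\theta>0$, then
$$\mathbb E\operatorname{tr}\exp\Big(F-\theta\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(F-(1-e^{-\theta})\sum_i\mathbb EY_i\Big).\tag{4}$$

**Lemma 7.** *Let $\psi,\psi_1,\dots,\psi_M$ be i.i.d. in $\ell^2$ with $|\psi|\le1$. Put $\Sigma=M\,\mathbb E\psi\psi^\top$ and*
$$Z=\sup\{\langle w,\Sigma w\rangle:\ |w|\le1,\ \langle w,\psi_i\rangle=0\text{ for all }i\}.$$
*Then $\mathbb Ee^Z\le1+M\,\mathbb P(\psi\ne0)$.*

*Proof.* Let $X=(1-e^{-\theta})\Sigma-\theta\sum_i\psi_i\psi_i^\top$ and $Z_\theta=\sup_{|w|\le1}\langle w,Xw\rangle\ge0$. Let $\nu$ count the nonzero $\psi_i$.

In finite dimension $D$, the matrix $X$ has at most $\nu$ negative eigenvalues, so
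$$\operatorname{tr}e^X\ge D-\nu+e^{Z_\theta}-1.$$
By (4), $\mathbb E\operatorname{tr}e^X\le D$. Hence $\mathbb Ee^{Z_\theta}\le1+\mathbb E\nu$. In $\ell^2$, apply this to the first $D$ coordinates and use monotone convergence. Finally, $Z_\theta\ge(1-e^{-\theta})Z$, and we let $\theta\to\infty$. ∎

**Lemma 8.** *Let $a_1,\dots,a_{2M}\in\ell^2$ be nonzero and let $\mu>0$. Put $H=\mu I+\sum_ja_ja_j^\top$ and $\tau_j=|H^{-1/2}a_j|^2$. Choose $\pi(i)\in\{i,M+i\}$ uniformly and independently for $i\le M$. Then*
$$\mu I+\sum_{i\le M}a_{\pi(i)}a_{\pi(i)}^\top\succeq H/4\tag{5}$$
*fails with probability at most $\sum_j\exp(-1/(16\tau_j))$.*

*Proof.* It suffices to work in the span of the $a_j$. Apply Gram–Schmidt to the vectors $H^{-1/2}a_j$ in order of decreasing length, skipping dependent vectors. This gives an orthonormal basis $(e_j)$, indexed by some of the indices $j$. Define
$$De_j=\tau_j^{-1/2}e_j,\qquad y_j=DH^{-1/2}a_j.$$
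The vector $H^{-1/2}a_j$ lies in the span of those $e_l$ with $\tau_l\ge\tau_j$. Therefore $|y_j|\le1$.

Put $P=\mu DH^{-1}D\succeq0$ and $Y_i=y_{\pi(i)}y_{\pi(i)}^\top$. Then $\sum_i\mathbb EY_i=(D^2-P)/2$. If (5) fails, $D^2/4-P-\sum_iY_i$ has a positive eigenvalue. By (4) and $1-e^{-1}\ge5/8$, this has probability at most
$$\operatorname{tr}\exp\Big(\frac{D^2}4-P-\frac5{16}(D^2-P)\Big)\le\operatorname{tr}e^{-D^2/16}\le\sum_je^{-1/(16\tau_j)}.\qquad∎$$

## B Proof of the optimal *a priori* bound

Throughout this section, $A=\log M$, $B=\log(1/\delta)$ and $G=G(A,B)$.

### B.1 A finite population

Let $W=\log(16M/\delta)>e$, $K=\lceil W\rceil\ge3$ and $N=KM$. Constants in $O(\cdot)$ are absolute.

**Lemma 9.** *Let $a_1,\dots,a_N$ have norm at most one, let $|v|=1$, and put $\Sigma=K^{-1}\sum_ja_ja_j^\top$. Let $\mathcal I$ be a uniformly random $M$-subset of $\{1,\dots,N\}$. With probability at least $1-\delta/2$, every $u$ such that $\langle u,v\rangle=|u|^2$ and $\langle u,a_j\rangle=0$ for $j\in\mathcal I$ satisfies*
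$$\langle u,\Sigma u\rangle\le G+O(\sqrt{W\log W}).$$

*Proof.* We can generate $\mathcal I$ by making $M$ independent uniform draws and then adding random indices until there are $M$ distinct ones. We use only orthogonality to the independent draws.

**Step 1: nested subspaces.** Let $V$ be the spectral subspace of $\Sigma$ for eigenvalues at most $W^3$, with projection $\Pi_V$. Starting from $E_0=\operatorname{span}\{\Pi_Vv\}$, define
$$S_k=\{j:|\Pi_ka_j|>1/W\},\qquad E_{k+1}=E_k+\operatorname{span}\{\Pi_Va_j:j\in S_k\},$$
where $\Pi_k$ projects onto $E_k$. None of these objects depends on the draws. Since $E_k\subset V$,
$$|S_k|\le W^2K\operatorname{tr}(\Pi_k\Sigma)\le KW^5\dim E_k.$$
As $1+KW^5\le W^7$, induction shows that $\dim E_{k+1}$ and $1+|S_k|$ are at most $W^{7(k+1)}$. We use the indices $0\le k<J$, where $J=\lceil\sqrt{W/\log W}\rceil$.

**Step 2: the good event.** We apply Lemma 7 to three families of vectors, each indexed by the uniform draw $j$:

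- $a_j$, giving the variable $Z$;
- $a_j\mathbf 1\{j\in S_k\}$, giving $Z_k'$;
- $b_j\mathbf 1\{j\notin S_k\}$, giving $Z_k''$, where
$$b_j=\frac{\sqrt W\,\Pi_ka_j+(I-\Pi_k)a_j}{\sqrt{1+1/W}}.$$

For $j\notin S_k$ we have $|b_j|\le1$. Thus
$$\mathbb Ee^Z\le2M,\qquad\mathbb Ee^{Z_k'}\le W^{7J},\qquad\mathbb Ee^{Z_k''}\le2M.$$

Given the number $\nu$ of draws in $S_k$, the variables $Z_k'$ and $Z_k''$ are independent. Additional constraints can only lower the supremum in Lemma 7. Hence $\mathbb E[e^{Z_k'}\mid\nu]$ is nonincreasing in $\nu$, while $\mathbb E[e^{Z_k''}\mid\nu]$ is nondecreasing. Their covariance is nonpositive, so
$$\mathbb Ee^{Z_k'+Z_k''}\le2MW^{7J}.$$

Put $\Delta=7J\log W+\log(16J)=O(\sqrt{W\log W})$. By Markov's inequality,
$$Z\le W,\qquad Z_k'\le B+\Delta,\qquad Z_k'+Z_k''\le A+B+\Delta\quad(0\le k<J)\tag{6}$$
hold except with probability at most $\delta/8+\delta/16+\delta/8<\delta/2$. Assume (6) from now on.

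**Step 3: splitting the error.** Let $u$ be as in the statement, and put $\alpha=|u|^2\le1$ and $u_+=(I-\Pi_V)u$. From $Z\le W$ we get $W^3|u_+|^2\le W$, so $|u_+|\le1/W$.

The subspaces are nested, so some $k<J$ satisfies $|\Pi_{k+1}u|^2-|\Pi_ku|^2\le1/J$. For this $k$, put
$$x=|\Pi_ku|^2,\qquad y=\alpha-x\ge0.$$
Since $\Pi_Vv\in E_k$, we have $\sqrt x\ge\langle u,\Pi_Vv\rangle\ge\alpha-1/W$. It follows that
$$y\le\alpha(1-\alpha)+2/W.\tag{7}$$

For $j\in S_k$ we have $\Pi_Va_j\in E_{k+1}$. Thus $\langle u,a_j\rangle=\langle u',a_j\rangle$, where
$$u'=\Pi_{k+1}u+u_+,\qquad|u'|^2\le x+1/J+1/W^2.$$
For $j\notin S_k$ we have $\langle u,a_j\rangle=\langle u'',b_j\rangle$, where
$$u''=\sqrt{1+1/W}\,\big(W^{-1/2}\Pi_ku+(I-\Pi_k)u\big),\qquad|u''|^2\le y+3/W.$$
Each of $u'$ and $u''$ is orthogonal to the sampled vectors of its family. Since $Z_k',Z_k''=O(W)$,
$$\langle u,\Sigma u\rangle\le Z_k'|u'|^2+Z_k''|u''|^2\le Z_k'x+Z_k''y+O(\sqrt{W\log W}).$$

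**Step 4: optimization.** By (6),
$$Z_k'x+Z_k''y=(Z_k'+Z_k'')y+Z_k'(x-y)\le Ay+B\max\{x,y\}+\Delta.$$
If $y\ge x$, then (7) gives $(A+B)y\le(A+B)/4+2\le G+2$.

If $y<x$, the expression $Ay+B(\alpha-y)$ is affine in $y$. At $y=0$ it is at most $B\le G$. At the upper endpoint in (7) it is at most $\alpha(1-\alpha)A+\alpha^2B+2\le G+2$. This proves the lemma. ∎

### B.2 Proof of Theorem 1

By homogeneity, assume $Q=1$. Apply Lemma 7 to $\bar\phi(x_i)$. By (3), $ML(h_M)\le Z$, and Markov's inequality gives the first entry of the minimum.

For the second entry, draw further independent points $x_{M+1},\dots,x_N$ from $\rho$ and put $a_j=\bar\phi(x_j)$. Let $R$ denote the bound in Lemma 9. By exchangeability and (3), the sum $Y=\sum_{j>M}\langle u,a_j\rangle^2$ satisfies
$$\mathbb P(Y/K>R)\le\delta/2.$$

Now condition on the training sample and put $t=ML(h_M)$. The summands of $Y$ are independent and lie in $[0,1]$. So $Y$ has mean $(K-1)t$ and variance at most $(K-1)t$. By Cantelli's inequality, with conditional probability at least $1/2$,
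$$Y/K\ge(1-1/K)t-\sqrt{t/K}\ge(1-2/K)t-1/4.$$
Consequently $\mathbb P\big((1-2/K)t-1/4>R\big)\le\delta$. Since $R=O(W)$ and $K\ge\max\{3,W\}$, we get $t\le R+O(1)$ with probability at least $1-\delta$.

Both bounds are deterministic, so the smaller one holds with the stated probability. ∎

### B.3 Proofs of Theorem 2 and Corollary 3

Let $\alpha\in[1/2,1]$ attain the maximum defining $G$. Let $n$ be an even integer nearest to $M/(\log M-2\log\log M)$. Then
$$n\sim M/\log M,\qquad m:=n(1-1/n)^M\sim\log M.$$

**The distribution.** We use points $z_0,\dots,z_n$, specified below. Give $z_0$ the mass $p_0$ determined by $(1-p_0)^M=\min\{1,2\delta\}$. Give each other point the mass $p=(1-p_0)/n$. Since $B=o(M)$,
$$Mp_0=(1+o(1))(B-\log2)_+,\qquad Mp=(1+o(1))A.$$

Condition on $z_0$ being missed. Let $U\subset\{1,\dots,n\}$ index the other missed points, and put $r=|U|$. The indicators of being missed have nonpositive covariances, so $r$ has mean $m$ and variance at most $m$. By Chebyshev's inequality, the event
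$$\mathcal E=\{z_0\text{ is missed and }|r-m|\le m^{2/3}\}$$
has probability $(1-o(1))\min\{1,2\delta\}$, which exceeds $\delta$ for large $M$.

**Model features.** Take a unit vector $v$ and unit vectors $s_1,\dots,s_n\perp v$ with $\langle s_i,s_j\rangle=-1/(n-1)$ for $i\ne j$. Put $b=\sqrt{m(1-\alpha)/\alpha}$, and choose $\theta\in(0,\pi/2]$ with $\cot\theta=b/(n-1)$. Give $z_j$ the feature $a_j$, where
$$a_0=v,\qquad a_j=v\cos\theta+s_j\sin\theta\quad(j\ge1).$$

On $\mathcal E$, let $u$ be the projection of $v$ orthogonal to the sampled features. Permuting the $s_j$ within $U$, or within its complement, fixes $u$. Thus $u$ lies in the span of $v$ and $s=\sum_{j\in U}s_j$. In that plane, the vectors orthogonal to the sampled features are the multiples of $w=v+(b/r)s$. Hence $u=w/|w|^2$, with
$$|w|^2=1+\frac{b^2(n-r)}{r(n-1)}=\frac1\alpha+o(1).$$
For $j\in U$ we have $\langle w,a_j\rangle=\dfrac{bn\sin\theta}{r(n-1)}$. Since $\sin\theta\to1$, uniformly on $\mathcal E$,
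$$\langle u,a_0\rangle^2=\alpha^2+o(1),\qquad\sum_{j\in U}\langle u,a_j\rangle^2=\alpha(1-\alpha)+o(1).$$
So $M$ times the risk equals $G+o(A+B)=(1+o(1))G$.

**Realization by a weight.** Let $(\sigma_1,\dots,\sigma_n)$ be uniform among the sign vectors with sum zero, and set $\sigma_0=0$. Since $\mathbb E\sigma_i\sigma_j=-1/(n-1)$ for distinct $i,j\ge1$,
$$\langle a_i,a_j\rangle=\mathbb E\cos(\theta\sigma_i-\theta\sigma_j)\qquad(0\le i,j\le n).$$

Put $z_0=0$ and $z_j=(t_j,0,\dots,0)$, where $1,t_1,\dots,t_n$ are rationally independent. Fix $\varepsilon>0$. By Kronecker's theorem, there are distinct positive integers $k_\sigma$ with
$$|e^{2\pi\mathrm ik_\sigma t_j}-e^{\mathrm i\theta\sigma_j}|<\varepsilon\quad\text{for all }j\ge1.$$
Let $\gamma^2$ spread mass $1-\varepsilon$ equally over the frequencies $\pm(k_\sigma,0,\dots,0)$. Spread the remaining mass $\varepsilon$ positively and symmetrically over all other frequencies.

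Then $\|\gamma\|_{\ell^2}=1$, and the Gram matrix of the $\bar\phi(z_j)$ tends to that of the $a_j$ as $\varepsilon\to0$. Take $f=h_{\rm ini}+\langle\bar\phi(z_0),\bar\phi(\cdot)\rangle$, so that $Q=1$.

On $\mathcal E$ the set $U$ is nonempty, so the distinct sampled model features are linearly independent. The residual values at the $z_j$ therefore depend continuously on the Gram matrix. There are finitely many sets $U$, so a sufficiently small $\varepsilon=\varepsilon(M)$ proves Theorem 2. ∎

For Corollary 3, integrate the quantile bound of Theorem 1 over $\delta\in(0,1)$, using $G\le A/4+B$. This gives
$$M\,\mathbb EL(h_M)\le\tfrac14\log M+O(\sqrt{\log M\log\log M}).$$
For the lower bound, use the construction with $\delta=1/2$, for which $\mathbb P(\mathcal E)\to1$. ∎

## C Proof of the bound for a given weight

Write $\Phi=\Phi_\gamma(M,\delta)$.

### C.1 Proof of Theorem 4

By (2), it suffices to bound $\int g^2\,d\rho$ for all $g$ that vanish on the sample and satisfy $\|g\|_\gamma\le1$.

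Since $g(x_1)=0$, we have $|\hat g(0)|\le\sqrt{T_1}$. With $a(x)=(\sqrt{T_1},\phi(x))$, we can therefore write
$$g=\langle w,a(\cdot)\rangle,\qquad|w|^2\le2,\qquad g^2\le4T_1.$$
If $\log(2/\delta)>M$, then $\Phi\ge T_1$ and we are done. Otherwise put $\mu=2000M\Phi$, which is at least $1000T_1$.

**Step 1: the leverage scores.** Take any $2M$ points, and use the notation of Lemma 8 for their features $a_j$. For $n\ge0$, put $n'=\max\{n,1\}$. Each $a_j$ is within squared distance $2T_{n'}$ of the span $V_n$ of the first $n$ coordinates.

Let $\Pi$ project onto $H^{-1/2}V_n$. Then
$$\tau_j\le|\Pi H^{-1/2}a_j|^2+\frac{2T_{n'}}\mu,\qquad\sum_j|\Pi H^{-1/2}a_j|^2\le n.$$
Thus the $j$-th largest score satisfies
$$\tau_{(j)}\le\frac nj+\frac{2T_{n'}}\mu.\tag{8}$$

Put $\ell_j=\log(4j^2/\delta)$ and choose $n=\lfloor j/(32\ell_j)\rfloor$. Then $j\le64n'\ell_j$. Using $2\log\ell_j\le\ell_j/2+1$, we obtain
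$$\ell_j\le2\log(4/\delta)+4\log(64n')+2\le31\log(2n'/\delta).$$
We also have $\ell_j\le31M/n'$. For $n\ge1$ this follows from $32n\ell_j\le2M$. For $n=0$ it follows from the last display and $\log(2/\delta)\le M$.

Hence $\ell_jT_{n'}\le31M\Phi$, and (8) gives $\tau_{(j)}\le1/(16\ell_j)$. The failure probability in Lemma 8 is therefore at most $\sum_j\delta/(4j^2)<\delta/2$, whatever the $2M$ points are.

**Step 2: the ghost sample.** Draw $x_{M+1},\dots,x_{2M}$ independently from $\rho$. Swapping $x_i$ and $x_{M+i}$ preserves the joint law and $H$. So (5) with $\pi(i)=i$ fails with probability at most $\delta/2$.

Fix a training sample for which some admissible $g$ has $t:=M\int g^2\,d\rho>12\mu$. The sum $\sum_{j>M}g(x_j)^2$ has mean $t$ and variance at most $4T_1t$. By Chebyshev's inequality, it exceeds $t/2$ with probability at least $1-16T_1/t\ge1/2$. In that event,
$$\langle w,Hw\rangle>\mu|w|^2+6\mu\ge4\mu|w|^2,$$
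so (5) fails at $w$. Such training samples therefore have probability at most $\delta$. This proves the theorem with $C=24000$. ∎

### C.2 Proof of Theorem 5

In the definition of $\Phi$, each even-indexed term is at most twice the preceding one. Choose an odd $n$ whose term is at least $\Phi/2$. Since $\lambda_n=\lambda_{n+1}$, we have $T_{n+1}\ge T_n/2$.

**The masses.** We claim that there are $1\le q\le n$ and $p$ with
$$\frac14\min\Big\{\frac1n,\frac{\log(2n/\delta)}M\Big\}\le p\le\frac1{q+1}\tag{9}$$
such that, among $q$ points of mass $p$, exactly one is missed with probability greater than $\delta$.

Put $p_q=1-(2\delta/q)^{1/M}$. If $p_1>1/2$, then $2^{-M}>2\delta$, and we take $q=1$ and $p=1/2$.

Otherwise take the largest $q\le n$ with $(q+1)p_q\le1$, and set $p=p_q$. The number $r$ of missed points satisfies
$$\mathbb P(r=1)\ge\mathbb Er-\mathbb E[r(r-1)]\ge2\delta-4\delta^2>\delta.$$
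If $q=n$, then (9) follows from $1-e^{-t}\ge\frac12\min\{1,t\}$ and $\log\frac n{2\delta}\ge\frac12\log\frac{2n}\delta$. If $q<n$, then $\log\frac{q+1}{2\delta}\le2\log\frac q{2\delta}$ gives
$$p_q\ge\frac{p_{q+1}}2>\frac1{2(q+2)}\ge\frac1{4n}.$$
This proves the claim. Give $z_1,\dots,z_q$ mass $p$ each, and give $z_0$ the remaining mass, which is at least $p$. By (9), $pT_n\ge\Phi/8$.

**Part (a).** Choose $z_0,\dots,z_q$ to maximize the Gram determinant of the $\phi(z_j)$. The maximum is positive. Each $\phi(z_j)$ then maximizes, among all features, the distance to the span of the other $q$.

Under Lebesgue measure, $\phi$ has second moment $\operatorname{diag}(\lambda_j)$. Its mean squared distance from any $q$-dimensional subspace is therefore at least $T_{q+1}\ge T_n/2$. Hence for each $j$ there is a function $g_j=\langle w_j,\phi\rangle$ of FP-norm one that vanishes at the other points and has $g_j(z_j)^2\ge T_n/2$.

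If $z_j$ is missed, the target $h_{\rm ini}+g_j$ gives $h_M=h_{\rm ini}$. Its risk is at least $pT_n/2\ge\Phi/16$.

**Part (b).** Put $m=q+1$ and $z_j=(j/m,0,\dots,0)$. For $r\in\mathbb Z/m\mathbb Z$, let $\omega_r=\sum_{k_1\equiv r}\gamma(k)^2$. We rearrange the weight so that
$$\omega_r\ge\frac{T_q}{2m}\quad(r\ne0),\qquad\omega_0=\frac{T_q}{m^2},\qquad\gamma(0)^2\ge\frac{\omega_0}2.\tag{10}$$

The nonzero residues form $b=\lfloor m/2\rfloor$ classes $\{\pm r\}$. Deal the equal pairs $(\lambda_{2i-1},\lambda_{2i})$ cyclically to these classes, to be placed at frequencies $\pm k$. By monotonicity, each nonzero residue receives at least $T_{2b-1}/(2b)\ge T_q/m$.

Next, move an infinite subsequence of pairs, of total mass at most $T_q/(2m^2)$, to the nonzero frequencies of residue $0$. Choose it so that each class keeps infinitely many pairs. Finally choose $\gamma(0)$ to give the required $\omega_0$. This proves (10) and leaves $\Phi$ unchanged.

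Apply Cauchy–Schwarz within each residue class. The least squared FP-norm of a function with grid values $y$ is then
$$\|y\|_*^2=\sum_r\frac{|\hat y_r|^2}{\omega_r},\qquad\hat y_r=\frac1m\sum_jy_je^{-2\pi\mathrm irj/m}.$$
By (10), every coordinate vector $e_j$ has $\|e_j\|_*^2\le3/T_q$.

Take $f-h_{\rm ini}$ to be the constant $\gamma(0)$, which has FP-norm one. Its inner product with a grid function $y$ is $\beta\sum_jy_j$, where
$$\beta=\frac{\gamma(0)}{m\omega_0}\ge(2T_q)^{-1/2}.$$
On the grid, the residual $u$ is the orthogonal projection of this constant onto the functions supported at the missed points. If $z_j$ is missed, then
$$\beta\sum_lu_l=\|u\|_*^2\ge\frac{\beta^2}{\|e_j\|_*^2},\qquad\text{so}\qquad\sum_lu_l\ge\sqrt{T_q/18}.$$

With probability greater than $\delta$, exactly one of $z_1,\dots,z_q$ is missed, so $u$ has at most two nonzero entries. In that event,
$$L(h_M)\ge p\sum_lu_l^2\ge\frac{pT_q}{36}\ge\frac{\Phi}{288}.\qquad∎$$
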